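\documentclass[english]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Error Asymptotics and a Gap Theorem for Non-Linear Filtering from Linear Measurements of the Observation Path}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article concerns the amount of data needed to evaluate the continuous-time non-linear filter at a fixed time. Let $e_n$ be the least root mean square error with which a given filtering expectation can be computed from $n$ adaptively chosen linear functionals of the observation path. For a uniformly elliptic signal with bounded Lipschitz coefficients and sensor, and any bounded measurable test function, we prove that $n^3e_n^2$ converges and we identify the limit. If the sensor is also $C^1$ and non-constant, the limit is positive for all test functions outside a proper subspace. The limit formula extends to a class of bounded semimartingale signals that includes finite-state chains. We then treat smooth elliptic models in dimension $d$ with bounded diffusion coefficient and bounded derivatives, whose drift and sensor may be unbounded. For these we obtain the limit of $n^{2\kappa+1}e_n^2$, where $\kappa$ is a commutator index, and we prove a gap: either $\kappa\leq 4d-1$, or $2d$ measurements give the filter exactly. The value $4d-1$ occurs in every dimension.
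\end{abstract}

\section{Introduction}

Continuous-time filtering asks for the conditional law of a hidden process, given a path $Y$ whose drift is a function of that process; see \cite{bain}. An algorithm receives only finitely many numbers extracted from this path, usually its increments. These numbers limit the accuracy, however much effort is spent on simulation.

Jasra, Yu and Heng \cite{jyh} meet this limit in their multilevel particle filter. To reach a mean square error (MSE) of $\mathcal{O}(\epsilon^2)$, their bound uses $\mathcal{O}(\epsilon^{-2})$ increments, and they note that the finest level cannot pass the frequency of the data. They suggest interpolation as a possible remedy. This leads to a question about the problem itself: how many measurements of $Y$ does the filter need, and which ones? We allow any continuous linear functional of the path, that is, anything obtainable by linear pre-filtering and sampling, and we allow each one to depend on the earlier outcomes.

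Several upper bounds are known. With increments and smooth coefficients, Picard \cite{picard} obtains order one. Lower bounds and asymptotic efficiency for point samples are studied in \cite{cc,newton}, and in \cite{mg} for scalar stochastic differential equations (SDEs). The spectral method of \cite{lmr} uses general Wiener integrals of $Y$. The schemes of \cite{col} have arbitrary order, but they integrate functionals of the signal noise against $dY$ and so use the whole path. For SDEs, general linear information is studied in \cite{hmr,dickinson}, and \cite{flo} uses local polynomial moments of the Brownian path to reach order $3/2$. We know of no published lower bound for the filter from general linear measurements.

A separate literature asks when the filter is exactly finite-dimensional. It starts from the estimation algebra of Brockett, Clark and Mitter \cite{bc,mitter} and includes the filters of Bene\v{s} \cite{benes} and Yau \cite{yau}. See \cite{cdl} for geometric methods and \cite{recent} for recent work. These results concern exact realizability, and do not say how well the other models can be approximated.

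In this paper we find the exact asymptotics of the minimal error $e_n$ and connect the two questions.
\begin{enumerate}
\item Under the assumptions of \cite{jyh}, that is, bounded Lipschitz coefficients and uniform ellipticity, $n^3e_n^2$ has an explicit limit for every bounded measurable test function $\varphi$. For scalar observations, with $h$ the sensor and $\sigma$ the diffusion coefficient,
$$
\lim_{n\to\infty}n^3e_n^2=\frac{1}{6\pi^4}\,\E\Big[\Big(\int_0^T\!\sqrt{c(s)_+}\,ds\Big)^4+\Big(\int_0^T\!\sqrt{c(s)_-}\,ds\Big)^4\Big],
$$
where $c(s)=\Cov\big(\varphi(X_T),|\sigma^*\nabla h|^2(X_s)\,\big|\,\mathcal{Y}_T\big)$. When the limit is positive, a number of measurements of order $\epsilon^{-2/3}$ is necessary and sufficient. The same law holds for a class of bounded semimartingale signals, which may jump and need not be Markov.
\item For smooth elliptic models with a possibly unbounded sensor (assumption (D3) below) the limit can vanish for every $\varphi$. The governing order is $n^{-\kappa-1/2}$, where $\kappa$ is read from the estimation algebra. We identify the constant and give a causal, non-adaptive scheme of this order.
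\item In the same class, either $\kappa\leq4d-1$ or the filter is an exact function of $2d$ linear statistics. So a model whose filter can always be approximated with error $o(n^{-(4d-1/2)})$ has an exact finite-dimensional filter. The threshold is sharp.
\end{enumerate}
The proofs rest on the Hessian of the filter with respect to the data. It is a posterior third cumulant, whose singularity on the diagonal determines its small eigenvalues, as in the Weyl laws of \cite{bs}. These eigenvalues determine $e_n$.

Section \ref{sec:problem} states the problem and Section \ref{sec:method} describes the measurement schemes. The theorems are in Section \ref{sec:theory}, and Section \ref{sec:examples} applies them to examples. The technical proofs are collected in the appendix.

\section{Problem}\label{sec:problem}

\subsection{Notations}

Fix $T>0$. We write $x^*$ for a transpose and $\ii=\sqrt{-1}$. Let $\mathsf{H}=L^2([0,T];\R^{d_y})$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The same norm is used for matrix-valued functions. We write $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|_{\HS}$ for the Hilbert-Schmidt norm, and $\|\xi\|_q=\E[\|\xi\|^q]^{1/q}$ for a random number or function $\xi$. Integral operators are identified with their kernels, and $Jf=\int_0^\cdot f(s)ds$.

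Let $\mathcal{C}$ be the space of continuous paths $y:[0,T]\to\R^{d_y}$ with $y_0=0$, and $\mathcal{C}^1$ the continuously differentiable ones. For $f$ of bounded variation, $y(f):=\int_0^Tf^*dy$. Finally, $C_p^\infty$ denotes the smooth functions on $\R^d$ that grow at most polynomially, together with all their derivatives.

\subsection{Model}

The observation is
$$
Y_t=\int_0^tH_s\,ds+B_t,\qquad t\in[0,T],
$$
with natural filtration $\mathcal{Y}_t$. The objective is to compute $\E[\zeta|\mathcal{Y}_T]$ for a real random variable $\zeta$. The standard Brownian motion $B$ is independent of the signal, a term that covers $H$, $\zeta$ and all the processes defining them. In the diffusion model,
\begin{equation}\label{eq:sde}
dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x_*\in\R^d,\qquad H_t=h(X_t).
\end{equation}
The choice $\zeta=\varphi(X_T)$ then gives the filter $\eta_T(\varphi)$. We set $a=\sigma\sigma^*$ and $\Gamma_{ij}=\nabla h_i^*a\nabla h_j$, and $L$ is the generator of $X$. The following three assumptions are alternatives. The first is that of \cite{jyh}.
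\begin{itemize}
\item[(\textbf{D1})] The model is \eqref{eq:sde}, with $b,\sigma,h$ bounded and Lipschitz and $a$ uniformly elliptic.
\item[(\textbf{D2})] $H=N+R$ is bounded. The paths of $R$ are Lipschitz with a deterministic constant. $N$ is a square-integrable c\`adl\`ag martingale with $N_0=0$, whose predictable brackets satisfy $d\langle N_i\rangle_t\leq C\,dt$.
\item[(\textbf{D3})] The model is \eqref{eq:sde}, with $b,\sigma,h$ smooth and their derivatives of each order $\geq1$ bounded. In addition $\sigma$ is bounded and $a(x)$ is positive definite for every $x$.
\end{itemize}
Assumption (D2) holds, for instance, if $H$ is a function of a finite-state Markov chain. Under (D1), $\nabla h$ exists almost everywhere and $X_s$ has a density for $s>0$. We then set $N_i=\int_0^\cdot(\nabla h_i^*\sigma)(X_s)dW_s$ and $R=H-N$. This is a decomposition of Fukushima type \cite{fot}, and $R$ need not have finite variation.

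\subsection{Linear Measurements}

An \emph{$n$-measurement method} draws a random seed, independent of the model, and reads $Y(f_1),\dots,Y(f_n)$. Each $f_j$ has bounded variation and is chosen measurably from the seed and the earlier outcomes. The output $\widehat F$ is any measurable function of the seed and the outcomes. Every continuous linear functional on $\mathcal{C}$ has this form, including point samples. We study
$$
e_n:=\inf\big\|\E[\zeta|\mathcal{Y}_T]-\widehat F\big\|_2,
$$
where the infimum is over all such methods.

The limits are expressed through the following functional. Let $k\geq1$, and let $c:[0,T]\to\R^{d_y\times d_y}$ be square-integrable with $c^*=(-1)^{k+1}c$. Then $\ii^{-k-1}c(s)$ is Hermitian. Writing $(\cdot)_\pm\geq0$ for positive and negative parts, set
\begin{equation}\label{eq:weyl}
\Lambda_\pm(c)=\frac1\pi\int_0^T\tr\Big[\big(\ii^{-k-1}c(s)\big)_\pm^{1/(k+1)}\Big]ds,\qquad
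\W_k(c)=\frac{\Lambda_+(c)^{2k+2}+\Lambda_-(c)^{2k+2}}{2(2k+1)}.
\end{equation}
The functional $\W_k$ is even and continuous on $L^2$. It satisfies $\W_k(c)\leq C\|c\|^2$ and vanishes only at $c=0$.

\subsection{The Index of a Smooth Model}\label{sec:index}

Assume (D3) and identify functions with multiplication operators. With $[A,A']=AA'-A'A$, put
$$
L_0=L-\tfrac12|h|^2,\qquad A_i^0=h_i,\qquad A_i^{p+1}=[L_0,A_i^p],
$$
$$
\kappa:=\inf\{p:\ [h_j,A_i^p]\text{ is not a constant for some }i,j\}\in\{1,2,\dots,\infty\}.
$$
Since $[h_j,A_i^1]=-\Gamma_{ij}$, we have $\kappa=1$ exactly when $\Gamma$ is non-constant.

For $y\in\mathcal{C}^1$ define the Feynman-Kac operators
$$
Q_{s,t}f(x)=\E\Big[f(X_t)\exp\Big\{\int_s^th(X_u)^*dy_u-\frac12\int_s^t|h(X_u)|^2du\Big\}\Big|X_s=x\Big].
$$
For $\varphi\in C_p^\infty$ let $\bar\varphi=\varphi-Q_{0,T}\varphi(x_*)/Q_{0,T}1(x_*)$. If $\kappa<\infty$, set $\mathsf{C}_{ij}=[h_j,A_i^\kappa]$ and
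\begin{equation}\label{eq:c}
c_{ij}(s;y)=\frac{(Q_{0,s}\mathsf{C}_{ij}Q_{s,T}\bar\varphi)(x_*)}{Q_{0,T}1(x_*)}.
\end{equation}
This extends continuously to $y\in\mathcal{C}$ (Lemma \ref{lem:m}) and satisfies $c^*=(-1)^{\kappa+1}c$ (Lemma \ref{lem:jacobi}). When $\mathsf{C}_{ij}$ is a function, $c_{ij}(s;Y)=\Cov(\varphi(X_T),\mathsf{C}_{ij}(X_s)|\mathcal{Y}_T)$.

\section{Methodology}\label{sec:method}

\subsection{Moment Filter}

Given $m,M\in\mathbb{N}$, let $\Delta=T/M$ and $t_l=l\Delta$, and call $I_l=[t_l,t_{l+1})$ a cell. Let $\Pi$ be the orthogonal projection of $\mathsf{H}$ onto the functions that are polynomials of degree less than $m$ on each cell. Its rank is $r=md_yM$, and we put $P=\mathrm{Id}-\Pi$. With $g$ running over the cellwise orthonormal Legendre basis of its range, set
$$
\p y=\sum_gy(g)Jg,\qquad z=\p Y.
$$
This is the piecewise polynomial approximation of \cite{flo}. Knowing $z$ is the same as knowing the $r$ moments $Y(g)$. Given the signal, these are independent $\mathcal{N}(\langle g,H\rangle,1)$ variables. Hence, with $\E'$ the expectation over an independent copy $X'$ of the signal,
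$$
\eta_T^{M,m}(\varphi):=\E[\varphi(X_T)|z]=\frac{\E'[\varphi(X'_T)\prod_lG_l(X')]}{\E'[\prod_lG_l(X')]},\quad
G_l(x)=\exp\Big\{\int_{I_l}h(x_s)^*dz_s-\frac12\int_{I_l}|\Pi h(x)|^2ds\Big\}.
$$
This is a discrete-time Feynman-Kac model whose data are read causally. Its potentials can be evaluated on an Euler path of any step size, so the simulation level is no longer tied to the data frequency. It differs from the filter driven by the interpolated path $z$ through the projection in the quadratic term.

\subsection{Adaptive Scheme}

The optimal constant is reached with two further rounds of measurements. Fix $k\geq1$ and $m=k+1$, and let
$$
\beta(u)=\frac1\Delta\sum_{j\in\mathbb{Z}\setminus\{0\}}(2\pi\ii j/\Delta)^{-k-1}e^{2\pi\ii ju/\Delta}.
$$
Let $c$ be constant on cells, with $c^*=(-1)^{k+1}c$. Define $\K(c)$ to be the operator whose kernel is $c(t_l)\beta(s-t)$ on each $I_l\times I_l$ and zero elsewhere. It is self-adjoint and of trace class.

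Algorithm \ref{alg} uses such a function $c^M$ and a piecewise polynomial $f$. Both depend on $z$ alone and are specified in the appendix. Let $\lambda_1^+\geq\lambda_2^+\geq\cdots$ be the positive eigenvalues of $\K(c^M)$ and $-\lambda_1^-\leq-\lambda_2^-\leq\cdots$ the negative ones. Let $\phi_j^\pm$ be corresponding real orthonormal eigenfunctions, which are piecewise trigonometric. If one sign is absent, its eigenvalues and eigenfunctions are set to zero. The factorization $u^2-v^2=(u-v)(u+v)$ lets each measurement in step 2 remove one eigenvalue of each sign.

\begin{algorithm}[H]
\begin{enumerate}
\item Read the $r$ moments that define $z$. Form $c^M$ and $f$.
\item For $j\in\{1,\dots,n'\}$, read $U_j=Y\big(P(\sqrt{\lambda_j^+}\phi_j^+-\sqrt{\lambda_j^-}\phi_j^-)\big)$.
\item Read $Y\big(f+\frac12\sum_{j\leq n'}U_jP(\sqrt{\lambda_j^+}\phi_j^++\sqrt{\lambda_j^-}\phi_j^-)\big)$.
\item Return the conditional expectation of $\zeta$ given these $n=r+n'+1$ numbers.
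\end{enumerate}
\caption{Adaptive measurement of the observation path.}\label{alg}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

Expectations are under the law of the model, so they average over the data. The first theorem needs no smoothness.

\begin{theorem}\label{theo:lip}
Assume (D1) or (D2), and let $\zeta$ be bounded. There is a square-integrable symmetric matrix process $c$ with $\int_0^tc(s)ds=\Cov(\zeta,[N]_t|\mathcal{Y}_T)$, where $[N]$ is the quadratic covariation matrix, and
$$
\lim_{n\to\infty}n^3e_n^2=\E[\W_1(c)].
$$
Under (D1), $c(s)=\Cov(\zeta,\Gamma(X_s)|\mathcal{Y}_T)$. If moreover $\Gamma$ is not almost everywhere constant, the limit is positive for $\zeta=\varphi(X_T)$ and all bounded measurable $\varphi$ outside a proper linear subspace. This is the case whenever $h$ is $C^1$ and non-constant.
\end{theorem}

\begin{proof}
The existence of $c$ and the limit follow from Proposition \ref{prop:weyl} and Lemma \ref{lem:hess_lip}. Under (D1), $[N]_t=\int_0^t\Gamma(X_s)ds$.

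As $c$ is linear in $\varphi$, the test functions with zero limit form a subspace. Take $\varphi=\Gamma_{ij}$, an entry that is not almost everywhere constant. The densities of $X_s$ are uniformly bounded for $s$ near $T$, so Lusin's theorem gives $\varphi(X_s)\to\varphi(X_T)$ in $L^2$ as $s\to T$. Hence $c_{ij}(s)$ tends in $L^1$ to the variance of $\varphi$ under $\eta_T$. This is positive, because $\eta_T$ is equivalent to Lebesgue measure.

Finally, if $h_i$ is bounded and $C^1$, minimizing $h_i+\delta\sqrt{1+|x|^2}$ shows that $\inf|\nabla h_i|=0$. So $\Gamma_{ii}$ can be constant only if $h_i$ is.
\end{proof}

If $\sigma$ is constant and $h$ is linear, then $\Gamma$ is constant and the covariance above vanishes. The next theorem covers such models.

\begin{theorem}\label{theo:smooth}
Assume (D3) and let $\zeta=\varphi(X_T)$ with $\varphi\in C_p^\infty$.
\begin{enumerate}
\item For each $m$ there is a $C<\infty$ such that $\|\eta_T^{M,m}(\varphi)-\eta_T(\varphi)\|_2\leq CM^{-\min(m,\kappa+1/2)}$ for all $M$.
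\item If $\kappa<\infty$ then, with $c$ as in \eqref{eq:c},
$$
\lim_{n\to\infty}n^{2\kappa+1}e_n^2=\E[\W_\kappa(c(\cdot;Y))].
$$
\item Let $\kappa<\infty$. If some $\mathsf{C}_{ij}$ is a non-constant function, then for every $T$ and $x_*$ the limit is positive for all $\varphi$ outside a proper subspace. Otherwise the same holds for every $x_*$ in a non-empty open set and all sufficiently small $T$, depending on $x_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1 and 2 are proved at the end of Section \ref{app:smooth}. For part 3, note that $c$ is continuous in $(s,y)$ and that the law of $Y$ has full support in $\mathcal{C}$. So it suffices to find one $\varphi$ and one pair $(s,y)$ with $c(s;y)\neq0$. We take $y=0$.

If $\mathsf{C}_{ij}$ is a non-constant function, let $\varphi=\mathsf{C}_{ij}$. Then $c_{ij}(T;0)$ is the variance of $\varphi$ under a measure which, by ellipticity, has full support.

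Otherwise some $\mathsf{C}_{ij}$ has positive order at every point of a non-empty open set. For $x_*$ in this set, choose $\varphi\in C_c^\infty$ with $\varphi(x_*)=0$ and $\mathsf{C}_{ij}\varphi(x_*)\neq0$. As $T\to0$, $c_{ij}(0;0)\to\mathsf{C}_{ij}\varphi(x_*)$.
\end{proof}

\begin{theorem}\label{theo:gap}
Assume (D3).
\begin{enumerate}
\item Either $\kappa\leq4d-1$ or $\kappa=\infty$.
\item If $\kappa=\infty$, there are matrices $\mathsf{A}\in\R^{d'\times d'}$ and $\mathsf{B}\in\R^{d_y\times d'}$, with $d'\leq2d$, such that for every $T$ and $x_*$ the filter $\eta_T$ is a function of $\int_0^Te^{s\mathsf{A}^*}\mathsf{B}^*dY_s$.
\item For every $d$ there is a model satisfying (D3), with $\sigma=\mathrm{Id}$ and $h(x)=x_1$, for which $\kappa=4d-1$ and $\mathsf{C}_{11}$ is a non-constant function.
\end{enumerate}
In particular, if $e_n=o(n^{-(4d-1/2)})$ for all $T$, $x_*$ and $\varphi\in C_p^\infty$, then $e_{2d}=0$ for all of them. This fails if $o$ is replaced by $\mathcal{O}$.
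\end{theorem}

\begin{proof}
Part 1 is Proposition \ref{prop:gap} and part 3 is Proposition \ref{prop:sharp}.

Let $\kappa=\infty$. By Proposition \ref{prop:gap}, the span of the $A_i^p$ has, modulo constants, a basis $E_1,\dots,E_{d'}$ with $d'\leq2d$. Modulo constants, write $[L_0,E_i]=\sum_j\mathsf{A}_{ij}E_j$ and $h_i=\sum_j\mathsf{B}_{ij}E_j$. For $y\in\mathcal{C}^1$, define $\vartheta_i(s)$ by \eqref{eq:c} with $E_i$ in place of $\mathsf{C}_{ij}$. A constant in that place gives zero, and each $[h_j,E_i]$ is constant. So Lemma \ref{lem:m}(b) gives $\dot\vartheta=\mathsf{A}\vartheta$.

By \eqref{eq:deriv}, the gradient of the filter with respect to $\dot y$ is therefore $s\mapsto\mathsf{B}e^{s\mathsf{A}}\vartheta(0)$. Thus the filter is constant along every direction $v\in\mathcal{C}^1$ with $\int_0^Te^{s\mathsf{A}^*}\mathsf{B}^*dv_s=0$. These directions are dense among those of $\mathcal{C}$ that satisfy the same finitely many constraints, and the filter is continuous on $\mathcal{C}$. This proves part 2.

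The last assertions follow from Theorem \ref{theo:smooth}, since a finite $\kappa$ has $\kappa+\frac12\leq4d-\frac12$.
\end{proof}

\begin{rem}
The results count measurements, not arithmetic operations, and they concern one expectation at a fixed time. Algorithm \ref{alg} needs repeated access to the path. The moment filter does not, but its order is established only under (D3). In the second case of Theorem \ref{theo:smooth}(3) we have not proved positivity for all $T$.
\end{rem}

\section{Examples}\label{sec:examples}

\textbf{Full linear observation.} Assume (D3) with $\sigma=\mathrm{Id}$ and $h(x)=x$. Put $D_i=\partial_i+b_i$, $\Omega_{ij}=\partial_ib_j-\partial_jb_i$ and $V=\frac12(\mathrm{div}\,b+|b|^2+|x|^2)$. Then $L_0=\frac12\sum_iD_i^2-V$, $A_i^1=D_i$ and $[A_i^1,A_j^1]=\Omega_{ij}$. If $\Omega$ is constant, then $A_i^2=\sum_j\Omega_{ji}D_j+\partial_iV$, and $[A_i^2,A_j^1]=-\partial_i\partial_jV$ up to a constant. By Lemma \ref{lem:jacobi} there are three cases, the orders holding for $\varphi$ outside a proper subspace.
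\begin{itemize}
\item If $\Omega$ is non-constant, $e_n$ has order $n^{-5/2}$.
\item If $\Omega$ is constant and $V$ is not a polynomial of degree at most two, $e_n$ has order $n^{-7/2}$.
\item Otherwise $\kappa=\infty$. These are the filters of Kalman-Bucy, Bene\v{s} and Yau.
\end{itemize}

\noindent\textbf{The models of \cite{jyh}.} These have $d=1$ and $h(x)=\varphi(x)=x$. Three of the four satisfy (D3); geometric Brownian motion does not.
\begin{center}
\begin{tabular}{lcc}
Signal & $\kappa$ & Measurements for MSE $\epsilon^2$\\\hline
$b=0$, $\sigma(x)=(1+x^2)^{-1/2}$ & 1 & order $\epsilon^{-2/3}$\\
Langevin, $b(x)=-\frac{11x}{2(10+x^2)}$, $\sigma=1$ & 3 & order $\epsilon^{-2/7}$\\
Ornstein-Uhlenbeck & $\infty$ & at most 2
\end{tabular}
\end{center}
In the first two rows $\mathsf{C}_{11}$ is a non-constant function, and the limit is positive for $\varphi(x)=x$ itself. To see this, suppose that $c(T;y)=0$ for all $y$. Let $y$ vanish on $[0,T-\delta]$ and then rise linearly to $\vartheta$. As $\delta\to0$, the filter tends to $\eta^\vartheta(dx)\propto e^{\vartheta x}\eta^0(dx)$, where $\eta^0$ is the filter for $y=0$. So $\partial_\vartheta\eta^\vartheta(\mathsf{C}_{11})=\Cov_{\eta^\vartheta}(\mathsf{C}_{11},x)=0$ for all $\vartheta$. By uniqueness of Laplace transforms $\mathsf{C}_{11}$ is constant, a contradiction.

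\appendix
\section{Proofs}

\subsection{Objective and Structure}

Proposition \ref{prop:weyl}, in Section \ref{app:gauss}, reduces the asymptotics of $e_n$ to two estimates on the derivatives of the filter. Section \ref{app:lip} verifies them under (D1) and (D2), and Section \ref{app:smooth} under (D3). Section \ref{app:alg} concerns the index and can be read independently. Constants $C$ may change from line to line but do not depend on $M$ or $n$, and $o(\cdot)$ refers to $M\to\infty$.

\subsection{Some Notations}

Primes on signal variables denote an independent copy, with expectation $\E'$. Put
$$
Z(y)=\exp\Big\{\int_0^TH_s'^*dy_s-\tfrac12\|H'\|^2\Big\},\quad\rho=\frac{Z}{\E'[Z]},\quad F(y)=\E'[\zeta'\rho],\quad\Psi=(\zeta'-F(y))\rho .
$$
Under (D1) or (D2) these are defined for almost every $y$ under Wiener measure $\mathbb{W}$. As $H'$ is bounded, $Z^{\pm1}$ has all moments, and $F$ is twice Malliavin differentiable with bounded derivatives. Under (D3) the integral is defined for every $y\in\mathcal{C}$ by integration by parts. Then $F$ is the robust filter of \cite{clark}, and the bound \eqref{eq:Zbound} below shows that it is smooth on $\mathcal{C}$.

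In all cases $F(Y)=\E[\zeta|\mathcal{Y}_T]$, by the Kallianpur-Striebel formula. Differentiating in the directions $Jf$, $f\in\mathsf{H}$, and writing $\mu=\E'[\rho H']$, we find
\begin{equation}\label{eq:deriv}
DF=\E'[\Psi H'],\qquad D^2F=\E'[\Psi\,H'\otimes H']-DF\otimes\mu-\mu\otimes DF.
\end{equation}
These are posterior cumulants, so they are unchanged if a non-random function is subtracted from $H'$ and $\mu$.

Let $w=B-\p B$. It is independent of $(z,H)$, and $w(f)$ is centred Gaussian with variance $\|Pf\|^2$. For $\theta\in[0,1]$ put
$$
Y^\theta=z+w+\theta JPH=B+J(\Pi H+\theta PH).
$$
Then $Y^1=Y$, $\p Y^\theta=z$ and
\begin{equation}\label{eq:shift}
F(Y)-F(Y^0)=\int_0^1\langle DF(Y^\theta),PH\rangle d\theta .
\end{equation}
By dominated convergence, $\|PH\|_q\to0$ for all $q<\infty$. The function $JPf$ vanishes at the grid points, so $\|JPf\|\leq\Delta\|f\|$. Integration by parts on a cell $I$ gives $\sup_I|y-\p y|\leq C\,\mathrm{osc}_Iy$.

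\subsection{Results for Gaussian Functionals}\label{app:gauss}

We use two standard facts. First, if $G$ is a twice Malliavin differentiable functional with Wiener chaos components $G_j$, then \cite[Section 1.2]{nualart}
\begin{equation}\label{eq:chaos}
\E\|DG\|^2=\sum_jj\,\E[G_j^2],\qquad\E\|D^2G\|_{\HS}^2=\sum_jj(j-1)\E[G_j^2].
\end{equation}
Second, condition a Brownian motion with deterministic drift on adaptive measurements $f_1,\dots,f_n$. The conditional law is Gaussian. Under it, the covariance of $y(f)$ and $y(\tilde f)$ is $\langle\mathsf{Q}f,\tilde f\rangle$, where $\mathsf{Q}$ projects onto the orthogonal complement of the realized $f_j$. This follows by conditioning on one measurement at a time; see \cite[Chapter 6]{tww}.

\begin{prop}\label{prop:weyl}
Let $k\geq1$ and $m=k+1$. Suppose that $c^M$ is $z$-measurable and constant on cells, with $(c^M)^*=(-1)^{k+1}c^M$, and that $\|c^M-c\|_4\to0$ for some $c$ with $\|c\|_4<\infty$. Suppose also that
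\begin{align}
\E\|P(D^2F(Y^0)-\K(c^M))P\|_{\HS}^2&=o(\Delta^{2k+1}),\label{eq:W1}\\
\sup_{\theta\in[0,1]}\E[\langle DF(Y^\theta),PH\rangle^2]&=o(\Delta^{2k+1}).\label{eq:W2}
\end{align}
Then $n^{2k+1}e_n^2\to\E[\W_k(c)]$.
\end{prop}

\begin{proof}
Write $K=\K(c^M)$ and $\Lambda_\pm=\Lambda_\pm(c^M)$. By the properties of $\W_k$, $\E[\W_k(c^M)]\to\E[\W_k(c)]$.

\emph{Step 1: the spectrum.} Diagonalize $K$ in the Fourier basis of each cell. On $I_l$ its non-zero eigenvalues are $\gamma(\Delta/2\pi j)^{k+1}$, where $j\in\mathbb{Z}\setminus\{0\}$ and $\gamma$ is a non-zero eigenvalue of $\ii^{-k-1}c^M(t_l)$. For even $k$ the spectrum of this matrix is symmetric. So for either parity we may take $j\geq1$ and count each value twice. The number of eigenvalues of $\pm K$ that are at least $\lambda>0$ is thus
$$
\sum_l\sum_{\gamma:\,\pm\gamma>0}2\Big\lfloor\frac{\Delta}{2\pi}\Big(\frac{|\gamma|}{\lambda}\Big)^{1/(k+1)}\Big\rfloor\in\big[\Lambda_\pm\lambda^{-1/(k+1)}-2d_yM,\ \Lambda_\pm\lambda^{-1/(k+1)}\big].
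$$
Hence
\begin{equation}\label{eq:eig}
\Big(\frac{\Lambda_\pm}{j+2d_yM}\Big)^{k+1}\leq\lambda_j^\pm\leq\Big(\frac{\Lambda_\pm}{j}\Big)^{k+1}.
\end{equation}
The list of eigenvalues also gives $\|K\|_{\HS}\leq C\Delta^{k+1/2}\|c^M\|$.

\emph{Step 2: an expansion.} Let $S(y)=\frac12\sum_j\{\lambda_j^+y(P\phi_j^+)^2-\lambda_j^-y(P\phi_j^-)^2\}$. Then
$$
S(Y)-S(w)=w(KPH)+\tfrac12\langle KPH,PH\rangle.
$$
Conditioning on $(z,H)$ and using $\|PH\|_8\to0$, we obtain
\begin{equation}\label{eq:Sdrift}
\|S(Y)-S(w)\|_2=o(\Delta^{k+1/2}).
\end{equation}
The same bound holds, uniformly in $n'$, for the tail $S_{>n'}$ of the series.

Given $z$, expand $F(z+w)-S(w)$ in the Wiener chaos of $w$. Since $S$ is even, the result is $\alpha+w(f_0)+\mathcal{R}_0$, where $\alpha$ is $z$-measurable, $f_0=P\,\E[DF(Y^0)|z]$, and $\mathcal{R}_0$ collects the components of order at least two. By \eqref{eq:chaos} and \eqref{eq:W1}, $\|\mathcal{R}_0\|_2=o(\Delta^{k+1/2})$.

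Choose a $z$-measurable piecewise polynomial $f$ with $Pf=f$ and $\|f-f_0\|\leq\Delta^{k+1}$. We have $Y(f)=w(f)+\langle f,PH\rangle$, and
$$
\langle f_0,PH\rangle=\E[\langle DF(Y^0),PH\rangle|z,H].
$$
Combining these identities with \eqref{eq:shift}, \eqref{eq:W2} and \eqref{eq:Sdrift} gives
\begin{equation}\label{eq:exp}
F(Y)=\alpha+Y(f)+S(Y)+\mathcal{R},\qquad\|\mathcal{R}\|_2=o(\Delta^{k+1/2}).
\end{equation}
From now on $M=\lfloor\delta n\rfloor$ for a small fixed $\delta>0$, so that $\|\mathcal{R}\|_2=o(n^{-k-1/2})$.

\emph{Step 3: the upper bound.} Run Algorithm \ref{alg} with $n'=n-r-1$. Its last measurement equals $Y(f)+S(Y)-S_{>n'}(Y)$. Add to this the $z$-measurable quantity $\alpha+\E[S_{>n'}(w)|z]$. Up to $o(n^{-k-1/2})$ in $L^2$, the resulting error is $S_{>n'}(w)-\E[S_{>n'}(w)|z]$. Compression by $P$ does not increase the Hilbert-Schmidt norm, so by \eqref{eq:eig} the conditional variance of this error is at most
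$$
\frac12\sum_{j>n'}\{(\lambda_j^+)^2+(\lambda_j^-)^2\}\leq\frac{\W_k(c^M)}{(n')^{2k+1}}.
$$
Thus $\limsup n^{2k+1}e_n^2\leq(1-md_y\delta)^{-2k-1}\E[\W_k(c)]$.

\emph{Step 4: the lower bound.} Take any $n$-measurement method. Let $\mathcal{G}$ be generated by $H$, the seed, $z$, $Y(f)$ and the $n$ outcomes of the method. Then $\widehat F-\alpha-Y(f)$ is $\mathcal{G}$-measurable, so \eqref{eq:exp} yields
$$
\|F(Y)-\widehat F\|_2\geq\E[\mathrm{Var}(S(Y)|\mathcal{G})]^{1/2}-\|\mathcal{R}\|_2.
$$
Given $\mathcal{G}$, the operator $K$ is known and $Y$ is Gaussian. Its covariance is a projection $\mathsf{Q}$ with $\mathsf{Q}P=\mathsf{Q}$ and corank at most $n''=n+r+1$. The second chaos component of $S(Y)$ has variance $\frac12\|\mathsf{Q}K\mathsf{Q}\|_{\HS}^2$. By the min-max principle, the $j$th positive eigenvalue of $\pm\mathsf{Q}K\mathsf{Q}$ is at least $\lambda^\pm_{j+n''}$. So by \eqref{eq:eig},
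$$
\mathrm{Var}(S(Y)|\mathcal{G})\geq\frac12\sum_{j>n''}\{(\lambda_j^+)^2+(\lambda_j^-)^2\}\geq\frac{\W_k(c^M)}{(n''+2d_yM+1)^{2k+1}}.
$$
Neither this bound nor $\mathcal{R}$ depends on the method. Hence
$$
\liminf n^{2k+1}e_n^2\geq(1+(m+2)d_y\delta)^{-2k-1}\E[\W_k(c)].
$$
Letting $\delta\to0$ completes the proof.
\end{proof}

To verify \eqref{eq:W1} we use the following identity of operators on $L^2(I_l)$:
\begin{equation}\label{eq:bern}
P\,\beta(s-t)\,P=P\,\frac{(s-t)_+^k}{k!}\,P.
\end{equation}
Indeed $\beta^{(k+1)}=\delta_0-\Delta^{-1}$ on $(-\Delta,\Delta)$, so the two kernels differ by a polynomial of total degree $k+1$. Each of its monomials has degree at most $k$ in $s$ or in $t$, and is removed by one of the two projections.

\subsection{Results for Lipschitz and Semimartingale Signals}\label{app:lip}

In this section $k=1$ and $m=2$. Under (D1) we use two classical results, for times $0<u\leq2T$.
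\begin{itemize}
\item The transition density of $X$ is positive and at most $C\mathsf{g}_u(x'-x)$, where $\mathsf{g}_u$ is the $\mathcal{N}(0,\lambda u\,\mathrm{Id})$ density for some $\lambda>0$ \cite{aronson}.
\item The transition semigroup $e^{uL}$ is analytic on the bounded uniformly continuous functions \cite[Section 3.1.2]{lunardi}. In particular $\|L^2e^{uL}f\|_\infty\leq Cu^{-2}\|f\|_\infty$.
\end{itemize}

\begin{lem}\label{lem:rough}
Assume (D1) or (D2). For $f\in\mathsf{H}$ and $\Xi\in\{N,R\}$,
\begin{gather}
\|\langle PH,f\rangle\|_2\leq C\Delta\|f\|,\qquad\|PH\|_4\leq C\Delta^{1/2},\label{eq:r1}\\
\|\langle PR',H\rangle\|_4=o(\Delta^{3/2}),\qquad\|\langle PR,R'\rangle\langle P\Xi,\Xi'\rangle\|_2=o(\Delta^3).\label{eq:r2}
\end{gather}
\end{lem}

\begin{proof}
Integration by parts gives
\begin{equation}\label{eq:ibp}
\langle PN,f\rangle=-\int_0^T(JPf)^*dN,
\end{equation}
so $\|\langle PN,f\rangle\|_2\leq C\Delta\|f\|$. Also $PN=\int_0^TP\mathbb{I}_{[u,T]}\,dN_u$ is an $\mathsf{H}$-valued stochastic integral whose integrand has norm at most $C\Delta^{1/2}$. Under either assumption $[N]_T$ has all moments. The Burkholder-Davis-Gundy (BDG) inequality therefore gives $\|PN\|_q\leq C_q\Delta^{1/2}$ for all $q<\infty$.

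\emph{The case (D2).} Here $\|PR\|\leq C\Delta$ and $\|JPR\|_\infty\leq C\Delta^2$, and \eqref{eq:r1} follows. By \eqref{eq:ibp} and BDG, $\|\langle PR',H\rangle\|_4\leq C\Delta^2$. Finally $|\langle PR,R'\rangle|\leq C\Delta^2$, and conditioning on $N'$ gives $\|\langle PN,N'\rangle\|_2\leq C\Delta^{3/2}$. This proves \eqref{eq:r2}.

\emph{The case (D1).} As $h$ is Lipschitz, $\|PH\|_q\leq C_q\Delta^{1/2}$. It suffices to show that
\begin{equation}\label{eq:r3}
\|\langle P\Xi,f\rangle\|_4\leq C\Delta\|f\|\quad(\Xi\in\{N,H,R\}),\qquad\|PR\|_4=o(\Delta^{1/2}).
\end{equation}
Indeed, conditioning on one copy then gives $\|\langle PR',\Xi\rangle\|_4=o(\Delta^{3/2})$ and $\|\langle PN,N'\rangle\|_4\leq C\Delta^{3/2}$, and \eqref{eq:r2} follows by Cauchy-Schwarz.

For $\Xi=N$ the first bound in \eqref{eq:r3} follows from \eqref{eq:ibp} and BDG, so we need only treat $\Xi=H$. We have $\|h-e^{uL}h\|_\infty\leq Cu^{1/2}$. For $u\leq T$, let $u_j=2^ju$ and choose $j_0$ with $u_{j_0}\in[T,2T)$. Then
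$$
L^2e^{uL}h=\sum_{j<j_0}L^2e^{u_jL}(h-e^{u_jL}h)+L^2e^{u_{j_0}L}h,
$$
and hence $\|\partial_u^2e^{uL}h\|_\infty\leq Cu^{-3/2}$.

Let $f_l=f\mathbb{I}_{I_l}$ and $\xi_l=\langle PH,f_l\rangle$, and write $\E_l$ for conditional expectation given $W$ up to time $t_l$. Then $\|\xi_l\|_4\leq C\Delta\|f_l\|$. Since $P$ removes affine functions, the Markov property and the last derivative bound give
$$
|\E_{l-j}[\xi_l]|\leq C\Delta^{5/2}(j\Delta)^{-3/2}\|f_l\|=C\Delta j^{-3/2}\|f_l\|,\qquad1\leq j\leq l.
$$
Write $\xi_l=\E[\xi_l]+\sum_{j=0}^l(\E_{l+1-j}-\E_{l-j})[\xi_l]$. For fixed $j$ the summands are martingale differences in $l$. By Burkholder's inequality their sum over $l$ has $L^4$ norm at most $C\Delta(1+j)^{-3/2}\|f\|$. This is summable in $j$, and $\sum_l|\E[\xi_l]|\leq C\Delta\|f\|$. The first bound in \eqref{eq:r3} follows.

For the second, let $h^\delta$ be a mollification of $h$ and put $\tilde h=h-h^\delta$. The gradient of $\tilde h$ is bounded uniformly in $\delta$ and tends to zero almost everywhere. Put
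$$
\omega_\delta(t)=\sup_{t<u\leq2T}\int\mathsf{g}_u(x-x_*)|\nabla\tilde h(x)|^2dx.
$$
This function is non-increasing and uniformly bounded, and it tends to zero with $\delta$ for each $t>0$. By It\^o's formula, componentwise,
$$
R=\tilde h(X)-\int_0^\cdot(\nabla\tilde h^*\sigma)(X_s)dW_s+\Big(h^\delta(x_*)+\int_0^\cdot Lh^\delta(X_s)ds\Big).
$$
Apply $P$. The last term has norm at most $C_\delta\Delta$. The middle one has mean square norm at most $C\Delta\int_0^T\omega_\delta$. For the first, integrate $\nabla\tilde h$ along segments and use $|x|^2\mathsf{g}_u(x)\leq Cu\,\mathsf{g}_{2u}(x)$. For $0<t<s\leq T$ this gives
$$
\E|\tilde h(X_s)-\tilde h(X_t)|^2\leq C(s-t)\int_0^1\!\!\int\mathsf{g}_{t+2\vartheta^2(s-t)}(x-x_*)|\nabla\tilde h(x)|^2dx\,d\vartheta\leq C(s-t)\omega_\delta(t).
$$
Take $t=t_l$, integrate over $s\in I_l$ and sum; the first cell contributes $\mathcal{O}(\Delta^2)$. We obtain
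$$
\limsup_{M\to\infty}\Delta^{-1}\|PR\|_2^2\leq C\int_0^T\omega_\delta(t)dt,
$$
which tends to zero with $\delta$. Interpolation with $\|PR\|_8\leq C\Delta^{1/2}$ completes \eqref{eq:r3}.
\end{proof}

\begin{lem}\label{lem:hess_lip}
Assume (D1) or (D2), with $\zeta$ bounded. The process $c$ of Theorem \ref{theo:lip} exists, and the hypotheses of Proposition \ref{prop:weyl} hold with $k=1$ and limit $-c$.
\end{lem}

\begin{proof}
We first work under $\mathbb{W}$, with $y$ fixed. Let $\nu=\E'[\rho^2]^{1/2}\geq1$. It has all moments under $\mathbb{W}$, and $\E'[\Psi^2]^{1/2}\leq C\nu$.

For deterministic integrands, the maps
$$
v\mapsto\int v\,dN'_i,\qquad v\mapsto\int v\,d[N'_i,N'_j],\qquad v\mapsto\int_0^T\!\!\int_0^{t-}v(s,t)dN'_{i,s}dN'_{j,t}
$$
are bounded from $L^2$ of Lebesgue measure to $L^2$ of the signal. For the first and third this is the It\^o isometry. For the second, the compensator of $[N_i',N_j']$ has a bounded density. The compensated process is a martingale whose quadratic variation is dominated by $C[N_i']$, because the jumps are bounded.

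Pairing these maps with $\Psi$ and using the Riesz theorem, we obtain a vector function $\psi(s)$, a matrix function $c(s)$ and a kernel $\mathsf{k}(s,t)$, each of $L^2$ norm at most $C\nu$. In particular $\int_0^tc=\E'[\Psi[N']_t]$, so $c$ evaluated at $y=Y$ is the required process. By \eqref{eq:ibp} and the It\^o product rule,
\begin{equation}\label{eq:NN}
\E'[\Psi PN']=-PJ^*\psi,\qquad\E'[\Psi\,PN'\otimes PN']=PJ^*(c+\mathsf{k}+\mathsf{k}^*)JP,
\end{equation}
where $c$ acts by multiplication.

We now show that every part of $PD^2FP$ other than $PJ^*cJP$ is negligible. The terms in $\mathsf{k}$ have Hilbert-Schmidt norm at most $C\Delta^2\nu$. By \eqref{eq:r1}, $\|PDF\|+\|P\mu\|\leq C\Delta\nu$, so the rank-one terms in \eqref{eq:deriv} contribute at most $C\Delta^2\nu^2$. For the terms containing $R'$, introduce a second independent copy, marked by double primes. By Cauchy-Schwarz and \eqref{eq:r2},
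$$
\|\E'[\Psi\,PR'\otimes P\Xi']\|_{\HS}^2=\E'\E''[\Psi\Psi''\langle PR',R''\rangle\langle P\Xi',\Xi''\rangle]\leq o(\Delta^3)\nu^2.
$$

The operator $PJ^*cJP$ is block diagonal. On $I_l$ it is the compression by $P$ of the kernel $\int_{s\vee t}^{t_{l+1}}c(u)du$. Its Hilbert-Schmidt norm is therefore at most $\Delta^{3/2}\|c\|$. If $\tilde c$ is symmetric and constant on cells, then $s\vee t=t+(s-t)_+$ and \eqref{eq:bern} give $PJ^*\tilde cJP=-P\K(\tilde c)P$. Altogether,
\begin{equation}\label{eq:hl}
\|P(D^2F+\K(\tilde c))P\|_{\HS}\leq\Delta^{3/2}\|c-\tilde c\|+o(\Delta^{3/2})\nu^2.
\end{equation}
Let $\tilde c$ be the cell average of $\E_{\mathbb{W}}[c|\p y]$. The map $c\mapsto\tilde c$ is a contraction of $L^q(\mathbb{W};L^2)$. It converges to the identity on bounded continuous functionals, because $\p y\to y$ uniformly. By density, $\tilde c\to c$ in this space for every $q<\infty$.

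The law of $Y^\theta$ is a mixture of Cameron-Martin shifts of $\mathbb{W}$ of bounded norm. Its density is thus bounded in $L^2(\mathbb{W})$, uniformly in $M$ and $\theta$, and all the moment bounds above transfer to $y=Y^\theta$. Since $\p Y^\theta=z$, the choice $c^M=-\tilde c(z)$ gives $\|c^M+c(Y)\|_4\to0$, and \eqref{eq:hl} gives \eqref{eq:W1}.

For \eqref{eq:W2}, let $\bar\psi$ be the cell average of $\psi$. Then $PJ^*\bar\psi=0$, so \eqref{eq:NN} yields
$$
|\langle DF,PH\rangle|\leq\Delta\|\psi-\bar\psi\|\,\|PH\|+C\nu\,\E'[\langle PR',H\rangle^2]^{1/2}.
$$
By dominated convergence $\|\psi-\bar\psi\|\to0$ in every $L^q(\mathbb{W})$. Evaluate at $y=Y^\theta$ and apply H\"older's inequality with \eqref{eq:r1} and \eqref{eq:r2}.
\end{proof}

\subsection{Results for Smooth Models}\label{app:smooth}

Assume (D3). A non-decreasing function $\Theta$ is called \emph{moderate} if $\Theta(\varrho)e^{-\delta\varrho^2}$ is bounded for every $\delta>0$. Such functions may change from line to line. By Gr\"onwall's inequality and the boundedness of $\sigma$, $\|X\|_\infty$ has Gaussian tails. Hence $\Theta(\|Y^\theta\|_\infty)$ has all moments, uniformly in $M$ and $\theta$.

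Let $f\in C_p^\infty$, and let $A,A'$ be differential operators with coefficients in $C_p^\infty$. For $y\in\mathcal{C}^1$ and $s\leq t$ put
$$
\m_f(A,s;A',t)=\frac{(Q_{0,s}AQ_{s,t}A'Q_{t,T}f)(x_*)}{Q_{0,T}1(x_*)},\qquad\m_f(A,s)=\m_f(A,s;1,T).
$$
For $s>t$ set $\m_f(A,s;A',t)=\m_f(A',t;A,s)$.

\begin{lem}\label{lem:m}
There is a moderate $\Theta$ such that the following hold for paths in $\mathcal{C}^1$ of supremum norm at most $\varrho$.
\begin{itemize}
\item[(a)] $\m_f(A,s;A',t)$ is bounded by $\Theta(\varrho)$, and is $\Theta(\varrho)$-Lipschitz in $y$ for the supremum norm.
\item[(b)] For $s\neq t$, $\partial_s\m_f(A,s;A',t)=\m_f([L_0+\dot y_s^*h,A],s;A',t)$. As $s$ increases through $t$, the function jumps by $\m_f([A',A],t)$.
\item[(c)] If $s$ and $s'$ lie on the same side of $t$, the values at $s$ and $s'$ differ by at most $\Theta(\varrho)(|s-s'|+|y_s-y_{s'}|)$.
\end{itemize}
The same statements hold for $\m_{\bar\varphi}=\m_\varphi-F(y)\m_1$.
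\end{lem}

\begin{proof}
(a) Integration by parts and It\^o's formula give
\begin{equation}\label{eq:rob}
\int_s^th(X_u)^*dy_u=\big[h(X_u)^*y_u\big]_s^t-\int_s^ty_u^*Lh(X_u)du-\sum_i\int_s^ty_{i,u}(\nabla h_i^*\sigma)(X_u)dW_u.
\end{equation}
The functions $h$ and $Lh$ grow at most linearly, and the last integrand is bounded by $C\varrho$. The Gaussian tails of $\|X\|_\infty$ and Jensen's inequality therefore give
\begin{equation}\label{eq:Zbound}
\E'[Z^2]\leq e^{C(1+\varrho^2)},\qquad\E'[Z]\geq e^{-C(1+\varrho)}.
\end{equation}

The stochastic flow of \eqref{eq:sde} is smooth, and its spatial derivatives of positive order have all moments, uniformly in the starting point \cite[Chapter 4]{kunita}. Differentiate under the expectations and use the flow property. This gives $\m_f=\E'[\rho\,U(y)]$, where $U(y)$ is a polynomial in the following variables:
\begin{itemize}
\item derivatives of $f$ and of the coefficients of $A$ and $A'$, evaluated along the path;
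\item spatial derivatives of the flow over $[s,t]$ and $[t,T]$;
\item spatial derivatives of the exponents in $Q_{s,t}$ and $Q_{t,T}$.
\end{itemize}
By \eqref{eq:rob} and BDG, the last variables are affine in $y$, and their linear parts have $L^q$ norm at most $C_q\|y\|_\infty$. So there is a $p$, independent of $q$, with $\|U(y)\|_q\leq C_q(1+\varrho)^p$. The derivative of $U$ in a direction $v$ obeys the same bound multiplied by $\|v\|_\infty$.

Since $\E'[\rho]=1$, H\"older's inequality and interpolation give, for every $q\geq2$,
$$
|\E'[\rho\,U]|\leq\E'[\rho^2]^{1/q}\|U\|_q\leq C_qe^{C(1+\varrho^2)/q}(1+\varrho)^p.
$$
As $q$ is arbitrary, the bound is moderate. The derivative of $\m_f$ in the direction $v$ is $\E'[\rho\,\partial_vU]$ plus the covariance under $\rho$ of $U$ and $\int H'^*dv$. The same argument bounds it by $\Theta(\varrho)\|v\|_\infty$.

(b) For $y\in\mathcal{C}^1$ the weight in $Q_{s,t}$ is at most $e^{\|\dot y\|^2/2}$. Hence $Q_{s,t}$ preserves $C_p^\infty$, with bounds uniform in $s$ and $t$. On this class the Kolmogorov equations read $\partial_tQ_{s,t}=Q_{s,t}(L_0+\dot y_t^*h)$ and $\partial_sQ_{s,t}=-(L_0+\dot y_s^*h)Q_{s,t}$. They give the derivative. The left and right limits at $s=t$ are $\m_f(AA',t)$ and $\m_f(A'A,t)$.

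(c) Let $A^\vartheta=e^{-\vartheta^*h}Ae^{\vartheta^*h}$. This is a polynomial in $\vartheta\in\R^{d_y}$, because commuting with a function lowers the order. It satisfies $\partial_{\vartheta_j}A^\vartheta=-[h_j,A^\vartheta]$. With $\vartheta_u=y_u-y_s$, part (b) gives
$$
\frac{d}{du}\m_f(A^{\vartheta_u},u;A',t)=\m_f([L_0,A^{\vartheta_u}],u;A',t).
$$
By (a), this is bounded by $\Theta(\varrho)$. Also by (a), replacing $A^{\vartheta_{s'}}$ by $A$ changes $\m_f$ by at most $\Theta(\varrho)|\vartheta_{s'}|$.
\end{proof}

\begin{lem}\label{lem:hess_smooth}
For $y\in\mathcal{C}$ let $o_l=\Delta+\mathrm{osc}_{I_l}y$. There is a moderate $\Theta=\Theta(\|y\|_\infty)$ such that
\begin{equation}\label{eq:grad}
\|PDF(y)\|\leq\begin{cases}\Theta\Delta^m,&m\leq\kappa,\\ \Theta\Delta^\kappa(\Delta\sum_lo_l^2)^{1/2},&m>\kappa.\end{cases}
\end{equation}
If $k=\kappa<\infty$, $m=\kappa+1$ and $c^M=c(t_l;\p y)$ on $I_l$, then $\|c^M-c(\cdot;y)\|_\infty\leq\Theta\max_lo_l$ and
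\begin{equation}\label{eq:hs}
\|P(D^2F(y)-\K(c^M))P\|_{\HS}\leq\Theta\Delta^{\kappa+1/2}\big(\Delta^{1/2}+\max_lo_l\big).
\end{equation}
\end{lem}

\begin{proof}
By continuity we may take $y\in\mathcal{C}^1$. By \eqref{eq:deriv}, $(DF)_i(s)=\m_{\bar\varphi}(h_i,s)$. For $p<\kappa$ the commutator $\omega^p_{ij}=[h_j,A_i^p]$ is a constant, and $\m_{\bar\varphi}(1,s)=0$. So Lemma \ref{lem:m}(b) gives $\partial_s^p(DF)_i=\m_{\bar\varphi}(A_i^p,s)$ for $p\leq\kappa$. Taylor's formula on each cell, with Lemma \ref{lem:m}(a) and (c), proves \eqref{eq:grad}. The bound on $c^M-c$ also follows from (a) and (c).

For the Hessian we first recentre. Define $\R^{d_y}$-valued functions by $\alpha^\kappa=0$ and $\alpha^p=J\alpha^{p+1}+\omega^py$ for $p<\kappa$. They are bounded by $C\|y\|_\infty$. Put $\tilde A_i^p(s)=A_i^p-\alpha_i^p(s)$. By Lemma \ref{lem:m}(b), for $p<\kappa$, $s\neq t$ and any $f$,
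\begin{equation}\label{eq:ladder}
\frac{d}{ds}\m_f(\tilde A_i^p(s),s;A',t)=\m_f(\tilde A_i^{p+1}(s),s;A',t).
\end{equation}
Apply \eqref{eq:deriv} with $H'-\alpha^0$ in place of $H'$. Then $D^2F=\mathsf{k}-DF\otimes\tilde\mu-\tilde\mu\otimes DF$, where
$$
\mathsf{k}_{ij}(s,t)=\m_{\bar\varphi}(\tilde A_i^0(s),s;\tilde A_j^0(t),t),\qquad\tilde\mu_i(s)=\m_1(\tilde A_i^0(s),s).
$$
Both $DF$ and $\tilde\mu$ have $\kappa$ derivatives bounded by $\Theta$. So the rank-one terms contribute at most $\Theta\Delta^{2\kappa}\leq\Theta\Delta^{\kappa+1}$.

Consider a block $I_l\times I_{l'}$ with $l\neq l'$. By \eqref{eq:ladder} in each variable, $|\partial_s^\kappa\partial_t\mathsf{k}|\leq\Theta$ there. Subtract $\mathsf{k}(s,t_{l'})$, and then subtract the Taylor polynomial of degree $\kappa-1$ in $s$ of the difference. The projections remove both subtracted terms, and what remains is bounded by $\Theta\Delta^{\kappa+1}$. So the off-diagonal blocks contribute at most $\Theta\Delta^{\kappa+1}$ in total.

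On a diagonal block, fix $t\in I_l$. The jump of $\partial_s^p\mathsf{k}_{ij}$ at $s=t$ is $\m_{\bar\varphi}([h_j,A_i^p],t)$. This is zero for $p<\kappa$, and equals $c_{ij}(t;y)$ for $p=\kappa$. Therefore
$$
s\mapsto\mathsf{k}(s,t)-c(t;y)\frac{(s-t)_+^\kappa}{\kappa!}
$$
is $C^\kappa$ on $I_l$. By Lemma \ref{lem:m}(c), its $\kappa$th derivative oscillates by at most $\Theta o_l$. So it lies within $\Theta\Delta^\kappa o_l$ of a polynomial of degree $\kappa$ in $s$, which $P$ removes. Replacing $c(t;y)$ by $c^M(t_l)$ adds a pointwise error of at most $\Theta\Delta^\kappa\max_lo_l$. The diagonal blocks have total area $T\Delta$, and \eqref{eq:bern} now gives \eqref{eq:hs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:smooth}, parts 1 and 2]
We have $\mathrm{osc}_{I_l}Y^\theta\leq\mathrm{osc}_{I_l}B+\Delta\|H\|_\infty$. So for $y=Y^\theta$, in every $L^q$ and uniformly in $\theta$, $(\Delta\sum_lo_l^2)^{1/2}=\mathcal{O}(\Delta^{1/2})$ and $\max_lo_l\to0$. By \eqref{eq:grad},
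\begin{equation}\label{eq:grad2}
\sup_\theta\|PDF(Y^\theta)\|_4\leq C\Delta^{\min(m,\kappa+1/2)}.
\end{equation}
By \eqref{eq:chaos}, $\|F(Y^0)-\E[F(Y^0)|z]\|_2\leq\|PDF(Y^0)\|_2$. Together with \eqref{eq:shift} and \eqref{eq:grad2}, this bounds the distance from $F(Y)$ to a $z$-measurable variable. The closest such variable is $\eta_T^{M,m}(\varphi)$, which proves part 1.

For part 2, \eqref{eq:grad2} and $\|PH\|_4\to0$ give \eqref{eq:W2}. Lemma \ref{lem:hess_smooth} at $y=Y^0$ gives \eqref{eq:W1}, and at $y=Y$ it gives $\|c^M-c(\cdot;Y)\|_4\to0$. So Proposition \ref{prop:weyl} applies.
\end{proof}

\subsection{Results for the Index}\label{app:alg}

Assume (D3) throughout.

\begin{lem}\label{lem:jacobi}
If $p+q\leq\kappa$, then $[A_i^p,A_j^q]=(-1)^q[A_i^{p+q},h_j]$. In particular this commutator is constant when $p+q<\kappa$, and $\mathsf{C}_{ji}=(-1)^{\kappa+1}\mathsf{C}_{ij}$ when $\kappa<\infty$.
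\end{lem}

\begin{proof}
We use induction on $p+q$. If the claim holds for a value $p+q<\kappa$, then $[A_i^p,A_j^q]$ is constant. Commuting it with $L_0$ gives $[A_i^{p+1},A_j^q]+[A_i^p,A_j^{q+1}]=0$. These relations give the claim for the next value.
\end{proof}

For an operator $A$ of order at most one, write $A=\xi+f$ with $\xi$ a vector field. Let $\mathcal{L}_\xi$ denote the Lie derivative. The field $\xi$ is a Killing field of the metric $a^{-1}$ if $\mathcal{L}_\xi a=0$.

\begin{lem}\label{lem:killing}
If $A=\xi+f$ and $[[L_0,A],A]$ is constant, then $\xi$ is a Killing field and $[L_0,A]$ has order at most one.
\end{lem}

\begin{proof}
The second-order coefficients of $[L_0,A]$ and $[[L_0,A],A]$ are $-\frac12\mathcal{L}_\xi a$ and $\frac12\mathcal{L}_\xi^2a$. So $\mathcal{L}_\xi^2a=0$, and we must show that $\mathcal{L}_\xi a=0$. Fix $x$ and let $\Phi_t$ be the local flow of $\xi$. As long as the orbit of $x$ exists,
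$$
a_t:=D\Phi_t(x)^{-1}a(\Phi_t(x))(D\Phi_t(x)^{-1})^*=a(x)+t\,\mathcal{L}_\xi a(x),
$$
and this matrix is positive definite.

Suppose that $\mathcal{L}_\xi a(x)\neq0$. After replacing $\xi$ by $-\xi$ if necessary, the right side first becomes singular at a finite time $t_0>0$. So the orbit has lifetime at most $t_0$. Before then $a_t\geq(1-t/t_0)a(x)$. Since $\xi(\Phi_t(x))=D\Phi_t(x)\xi(x)$ and $a$ is bounded,
$$
|\xi(\Phi_t(x))|^2\leq C(\xi^*a^{-1}\xi)(\Phi_t(x))=C\,\xi(x)^*a_t^{-1}\xi(x)\leq\frac{C}{t_0-t}.
$$
The speed is thus integrable, and the orbit stays bounded. A bounded orbit cannot have a finite lifetime, which is a contradiction.
\end{proof}

The next lemma is a classical fact about abelian isometry groups. We include the short proof.

\begin{lem}\label{lem:abelian}
A vector space $\mathfrak{a}$ of commuting Killing fields on $\R^d$ has dimension at most $d$.
\end{lem}

\begin{proof}
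Choose $x_0$ at which $E=\{\xi(x_0):\xi\in\mathfrak{a}\}$ has maximal dimension, and choose $\xi_j\in\mathfrak{a}$ whose values at $x_0$ form a basis of $E$. Suppose that $\xi\in\mathfrak{a}$ vanishes at $x_0$. Its Jacobian $G$ at $x_0$ is skew for $a(x_0)^{-1}$, and $GE=0$ because the fields commute. By maximality, $\xi=\sum_jf_j\xi_j$ near $x_0$, with $f_j$ smooth and $f_j(x_0)=0$. So the range of $G$ lies in $E$, and hence in its kernel. A skew map with this property is zero. A Killing field on a connected manifold is determined by its value and derivative at one point, so $\xi=0$. Thus evaluation at $x_0$ is injective on $\mathfrak{a}$.
\end{proof}

\begin{prop}\label{prop:gap}
If $\kappa\geq4d$, then $\kappa=\infty$ and the span of all the $A_i^p$ has dimension at most $2d$ modulo constants.
\end{prop}

\begin{proof}
Let $V_p$ be the span of $1$ and the $A_i^q$ with $q\leq p$, so that $V_{-1}=\R$ and $[L_0,V_p]\subset V_{p+1}$. Put $\ell=2d-1$. Since $2\ell+1<\kappa$, Lemma \ref{lem:jacobi} gives
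\begin{equation}\label{eq:central}
[V_{\ell+1},V_\ell]\subset\R.
\end{equation}
By induction and Lemma \ref{lem:killing}, every element of $V_{\ell+1}$ has order at most one, and the vector fields of the elements of $V_\ell$ are Killing. By \eqref{eq:central} these fields commute. So they form a space $\mathfrak{a}$ with $\dim\mathfrak{a}\leq d$.

Let $\mathfrak{f}$ be the space of functions in $V_\ell$. For $f,f'\in\mathfrak{f}$, the function $\nabla f^*a\nabla f'=[[L_0,f],f']$ is constant by \eqref{eq:central}. So if $\nabla f$ vanishes at one point, $f$ is constant. Hence $\dim(\mathfrak{f}/\R)\leq d$ and $\dim(V_\ell/\R)\leq2d$.

We claim that $V_{\ell+1}=V_\ell$. This is clear if $V_p=V_{p-1}$ for some $0\leq p\leq\ell$. Otherwise $\dim(V_\ell/\R)\geq\ell+1=2d$, and so $\dim\mathfrak{a}=\dim(\mathfrak{f}/\R)=d$. Take a basis $f_1,\dots,f_d$ of $\mathfrak{f}$ modulo constants. Their gradients are independent at every point, so a vector field $\xi$ is determined by $(\xi f_1,\dots,\xi f_d)$. For $\xi\in\mathfrak{a}$ this vector is constant, and by counting dimensions every constant vector occurs.

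Now let $A\in V_{\ell+1}$. Each $[A,f_j]$ is constant, so the vector field of $A$ belongs to $\mathfrak{a}$. Subtracting an element of $V_\ell$, we may assume that $A$ is a function $g$. Choose $\xi_i\in\mathfrak{a}$ with $\xi_if_j=\delta_{ij}$. By \eqref{eq:central} each $\xi_ig$ is constant. Then $g-\sum_i(\xi_ig)f_i$ is annihilated by every $\xi_j$, so it is constant and $g\in V_\ell$. This proves the claim.

It follows that $V_\ell$ contains every $A_i^p$, and \eqref{eq:central} gives $\kappa=\infty$.
\end{proof}

\begin{prop}\label{prop:sharp}
For every $d$ there is a gradient drift such that the model with $\sigma=\mathrm{Id}$ and $h(x)=x_1$ satisfies (D3), has $\kappa=4d-1$, and has $\mathsf{C}_{11}$ equal to a non-constant function.
\end{prop}

\begin{proof}
Let $\Sigma$ be a positive definite tridiagonal matrix whose entries next to the diagonal are non-zero. Let $\chi\in C_c^\infty(\R)$ be non-zero. The operator
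$$
\mathcal{H}=-\tfrac12\sum_j\partial_j^2+\tfrac12x^*\Sigma x+\chi(x_d)
$$
has discrete spectrum and a simple lowest eigenvalue $E_0$, with a positive eigenfunction $e^U$. We take $b=\nabla U$.

To check (D3), let $G=\Sigma^{1/2}$ and $\psi_0(x)=e^{-x^*Gx/2}$. By the Feynman-Kac formula, $e^{-t\mathcal{H}}\psi_0=e^{-t\,\tr G/2}\psi_0u_t$, where
$$
u_t(x)=\E\Big[\exp\Big\{-\int_0^t\chi\big((e^{-sG}x+O_s)_d\big)ds\Big\}\Big]
$$
and $O$ solves $dO=-GO\,ds+dW$ with $O_0=0$. Each $x$-derivative of the exponent of positive order is bounded by a deterministic constant, uniformly in $t$ and $x$. The derivatives of $\log u_t$ are sums of cumulants of these variables, so they are bounded uniformly too. Also $e^{tE_0}e^{-t\mathcal{H}}\psi_0$ converges in $L^2$ to a positive multiple of $e^U$. By the Arzel\`a-Ascoli theorem, $U+\frac12x^*Gx$ has bounded derivatives of every positive order. So (D3) holds.

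Conjugation by $e^U$ fixes all functions and turns $L_0$ into $\frac12\sum_j\partial_j^2-V$, where
$$
V=\tfrac12x^*\Sigma x+\chi(x_d)+\tfrac12x_1^2-E_0.
$$
After this conjugation, $[L_0,x_j]=\partial_j$ and $[L_0,\partial_j]=\partial_jV$. Consider the list $x_1,\partial_1,x_2,\partial_2,\dots,x_d,\partial_d$, indexed from $0$. By induction, for $p\leq2d-1$ the operator $A^p$ is a non-zero multiple of the $p$th entry plus a combination of earlier entries. So $[A^p,A^q]$ is constant for $p,q\leq2d-1$, and Lemma \ref{lem:jacobi} excludes $\kappa\leq4d-2$.

Let $\lambda\neq0$ be the coefficient of $\partial_d$ in $A^{2d-1}$. Then $A^{2d}$ is $\lambda\chi'(x_d)$ plus a combination of entries of the list. Hence $[A^{2d},A^{2d-1}]=-\lambda^2\chi''(x_d)$ up to a constant. By Lemma \ref{lem:jacobi}, $\kappa=4d-1$ and this commutator is $\mathsf{C}_{11}$.
\end{proof}

\end{document}
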